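\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\e{\mathbf{e}}
\newcommand\kk{\mathsf{k}}
\newcommand\one{\mathbf{1}}
\newcommand\iu{\mathrm{i}}
\newcommand\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title[Eigenvalue counts of symmetric and self-dual Gaussian pencils]{Central limit theorem for eigenvalue counts of complex symmetric and self-dual Gaussian pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

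\begin{abstract}
We prove a central limit theorem for the number of eigenvalues in a bounded Lipschitz domain, for pencils and fixed-degree polynomials of large complex symmetric or self-dual Gaussian matrices. The variance obeys a perimeter law, with explicit constants that differ from the Ginibre value. The same Gaussian limits hold for a single matrix of either type on small mesoscopic scales at the center of its spectrum.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Results}
This paper proves a central limit theorem (CLT) for eigenvalue counts in the two non-Hermitian symmetry classes whose bulk statistics are not those of the Ginibre ensemble. Goel, Lopatto, and Xie \cite{GLX} showed that the number of eigenvalues of a real Ginibre matrix in a bulk Lipschitz domain $A$, away from the real axis, is asymptotically Gaussian with variance $\sqrt N\,\ell(\partial A)/(2\pi^{3/2})$. Here $\ell$ denotes length. Complex entries give the same answer, so the count does not detect the number field. What is expected to matter instead is symmetry under transposition, which leads to three bulk universality classes, called $\mathrm{AI}^\dagger$, $\mathrm A$, and $\mathrm{AII}^\dagger$ \cite{HKKU}. We label them by $\beta=1,2,4$ and obtain three different constants.

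\begin{definition}
Let $V_N$ be the space of complex symmetric $N\times N$ matrices if $\beta=1$, of all complex $N\times N$ matrices if $\beta=2$, and of complex skew-symmetric $2N\times2N$ matrices if $\beta=4$. For $\beta=1,2$, set $\langle Y,Z\rangle=\Tr YZ^*$ and $\Det=\det$, and let $\e_i$ be the $i$-th diagonal matrix unit. For $\beta=4$, set $\langle Y,Z\rangle=\frac12\Tr YZ^*$, let $\Det$ be the Pfaffian, and let $\e_i$ have $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ as its $i$-th diagonal block and zeros elsewhere. A \emph{standard Gaussian} is a random element of $V_N$ with density proportional to $\exp(-\|Z\|^2)$. We write
\[
\e=\e_1+\dots+\e_N,\qquad \nu=1+\beta(N-1)/2 .
\]
\end{definition}

For $\beta=4$, the map $Z\mapsto Z\e^{-1}$ identifies $V_N$ with the self-dual matrices. Their eigenvalues are doubly degenerate, and the Pfaffian counts each pair once.

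\begin{definition}
Fix $d\ge1$ and $b_0,\dots,b_d>0$, and let $G_0,\dots,G_d$ be independent standard Gaussians. The \emph{eigenvalues} of $M_N(z)=\sum_{j=0}^db_jz^jG_j$ are the zeros of $\Det M_N(z)$. We set
\[
q(z)=\sum_{j=0}^d b_j^2|z|^{2j},\qquad \lambda(z)=\tfrac12\sqrt{\Delta\log q(z)},\qquad \ell_\lambda(\partial A)=\int_{\partial A}\lambda(z)\,|dz| .
\]
\end{definition}

The mean density of eigenvalues is $N\lambda^2/\pi$. The basic example is the pencil $G_0+zG_1$, for which $\lambda(z)=(1+|z|^2)^{-1}$. For $\beta=2$ this is the spherical ensemble. Define
\[
c_1=\frac{12-\sqrt2\,\pi-2\sqrt2\log(1+\sqrt2)}{8\pi^{3/2}},\qquad
c_2=\frac1{2\pi^{3/2}},\qquad
c_4=\frac{3\sqrt2-\log(1+\sqrt2)}{8\pi^{3/2}} .
\]
Numerically, $c_1\approx1.266\,c_2$ and $c_4\approx0.840\,c_2$. Our main result covers fixed domains and all mesoscopic scales.

\begin{theorem}\label{t:main}
Let $\beta\in\{1,2,4\}$, let $A\subset\C$ be a bounded Lipschitz domain, and let $A_N=z_0+r_NA$, where $z_0\in\C$, $0<r_N\le1$, and $\sqrt Nr_N\to\infty$. Let $X_N$ be the number of eigenvalues of $M_N$ in $A_N$ minus its mean, and put $R=\sqrt N\,\ell_\lambda(\partial A_N)$. Then, as $N\to\infty$,
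\[
\frac{\var[X_N]}{R}\to c_\beta,\qquad\text{and}\qquad \frac{X_N}{\sqrt R}\to\mathcal N(0,c_\beta)\quad\text{in distribution.}
\]
\end{theorem}

The second result concerns the matrix $W_N=\nu^{-1/2}G_0\e^{-1}$. This is the Gaussian complex symmetric, complex Ginibre, or Gaussian self-dual matrix. Its eigenvalues are the zeros of $\Det(G_0-\sqrt\nu z\e)$.

\begin{theorem}\label{t:single}
There exists $\alpha>0$ with the following property. Let $\beta\in\{1,2,4\}$, let $A$ be a bounded Lipschitz domain, and suppose that $\sqrt Nr_N\to\infty$ and $\sqrt Nr_N\le N^\alpha$. Then
\[
\frac{\#\{\text{eigenvalues of }W_N\text{ in }r_NA\}-Nr_N^2\operatorname{area}(A)/\pi}{(\sqrt Nr_N)^{1/2}}\to\mathcal N\big(0,c_\beta\,\ell(\partial A)\big)
\]
in distribution.
\end{theorem}

We expect the same fluctuations for $W_N$ in fixed bulk domains, but we do not prove this. For $\beta=1,4$, fixed domains are treated only for the models of Theorem~\ref{t:main}.

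\subsection{Background}
The CLT for counts in determinantal processes is due to Costin and Lebowitz \cite{CL} and Soshnikov \cite{So}. It applies when $\beta=2$, both to $W_N$ and to the pencil \cite{Kr}; see also \cite{HKGG} for related winding numbers. The real Ginibre ensemble is handled in \cite{GLX} by approximating its Pfaffian correlations by determinantal ones. For matrices with general independent complex entries, Cipolloni, Erd\H os, and Kolupaiev recently proved the variance asymptotics with the constant $c_2$ \cite{CEK1,CEK2}. All of these results belong to class $\mathrm A$.

No determinantal or Pfaffian description of the eigenvalues is available for $\beta=1,4$. Known results include averages of characteristic polynomials \cite{AAKP,Fo3}, the mean density for $\beta=1$ \cite{AFS}, and a representation of the joint density by Calogero scattering states \cite{XCR}. In the physics literature, replica calculations connect these classes to Hermitian level statistics (see \cite{CXR} and the references there), and spectral rigidity is studied in \cite{Fy}. Our constants $c_\beta$ are integrals of the Hermitian form factors, and we do not claim this connection as a new idea. The finite-$N$ version we need follows quickly from results of Faraut and Kor\'anyi \cite{FK1,FK2}. Our main contribution is asymptotic normality. We know of no earlier CLT for eigenvalue counts in either class.

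Several of our tools have precedents. Determinants of matrix-valued Gaussian analytic functions were studied in \cite{Kr}, and the variance calculation follows the scalar case \cite{FH,ST,SZ}. Normal approximation by Gaussian integration by parts is developed in \cite{Ch,NP}. The use of singular vector overlaps to control the dependence between log-determinants at different points comes from \cite{CES}, and it is central to \cite{CEK1,CEK2}. Theorem~\ref{t:single} combines the Gaussian approximation of small blocks of circular ensembles \cite{Ji} with a comparison of log-determinants as in \cite{TV}.

\subsection{Outline}
Section~\ref{s:prelim} computes the Wiener chaos weights of $\log|\Det|^2$ and states four estimates. In Section~\ref{s:main}, these weights give the variance of $X_N$ and show that $X_N$ decorrelates under the Ornstein--Uhlenbeck flow in time $O(1/N)$. Integrating by parts over such a time reduces the CLT to a statement about local quantities along $\partial A_N$. Each of them is nearly a function of a few small singular values and one small Gaussian block. The singular values mix quickly, and resampling the block barely changes the count. Section~\ref{s:single} proves Theorem~\ref{t:single}, and Section~\ref{s:technical} proves the four estimates.

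\section{Preliminary Results}\label{s:prelim}

The letters $C,c$ denote positive constants independent of $N$, and $\|\cdot\|_p$ is the $L^p(\P)$ norm. Let $\mathcal K$ be the group of maps $Z\mapsto UZU^{\mathsf T}$ if $\beta=1,4$, or $Z\mapsto UZU'$ if $\beta=2$, with $U,U'$ unitary. By the singular value decomposition (in its Takagi or Youla form for $\beta=1,4$), every $Z\in V_N$ can be written as
\[
\sqrt NZ=\kk\Sigma=\sum_{i=1}^N s_iE_i,\qquad \Sigma=\sum_{i=1}^N s_i\e_i,\qquad E_i=\kk\e_i,
\]
with $\kk\in\mathcal K$ and $0\le s_1\le\dots\le s_N$. We fix a measurable choice $\kk=\kk(Z)$. A function of $Z$ is \emph{invariant} if it depends only on $s_1,\dots,s_N$. An example is $|\Det(\sqrt NZ)|=\prod_i s_i$. When $Z$ is a standard Gaussian, the variables $x_i=s_i^2$ have density proportional to
\begin{equation}\label{laguerre}
\prod_ie^{-x_i/N}\prod_{i<j}|x_i-x_j|^\beta ;
\end{equation}
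see \cite[Chapter X]{FK2}. Let $S=\kk\e$, where $\kk$ is Haar distributed. Then $\Det(\e-tS)=\prod_{i=1}^N(1-t\omega_i)$, where $\omega_1,\dots,\omega_N$ form Dyson's circular $\beta$-ensemble.

\begin{definition}
For $0\le\tau\le N$, a \emph{$\tau$-pair} is a pair $(Z,Z')$ with $Z'=\rho Z+\sqrt{\tau/N}\,Y$, where $Z,Y$ are independent standard Gaussians and $\rho\in\C$ satisfies $|\rho|^2=1-\tau/N$. Quantities attached to $Z'$ carry a prime.
\end{definition}

Note that $(Z',Z)$ is then also a $\tau$-pair. We regard $V_N$ and $V_N^{d+1}$ as real Euclidean spaces, with dot product $\Re\langle\cdot,\cdot\rangle$ and gradient $\nabla$. The Ornstein--Uhlenbeck semigroup $P_t\psi(Z)=\E\,\psi(e^{-t}Z+\sqrt{1-e^{-2t}}\,Y)$ acts as $e^{-jt}$ on the $j$-th Wiener chaos. For Lipschitz $\psi,\chi$, it satisfies
\begin{equation}\label{ou}
\nabla P_t\psi=e^{-t}P_t\nabla\psi,\qquad -\frac{d}{dt}\E[\chi\,P_t\psi]=\frac12\E[\nabla\chi\cdot\nabla P_t\psi].
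\end{equation}
An invariant function $\psi\in L^2$ is unchanged by $Z\mapsto e^{\iu\theta}Z$. Hence $\psi=\sum_{k\ge0}\psi^{(k)}$, where $\psi^{(k)}$ is a combination of complex Hermite polynomials of bidegree $(k,k)$. For real invariant $\psi,\chi$ and any $\tau$-pair,
\begin{equation}\label{mehler}
\cov[\psi(Z),\chi(Z')]=\sum_{k\ge1}|\rho|^{2k}\,\E[\psi^{(k)}\chi^{(k)}].
\end{equation}

We next recall some facts from \cite{FK1} and \cite[Chapters XI, XII, XV]{FK2}. The holomorphic polynomials on $V_N$ split into inequivalent irreducible $\mathcal K$-modules $\mathcal P_\kappa$, homogeneous of degree $|\kappa|$ and indexed by partitions with at most $N$ parts. For $I\subset\{1,\dots,N\}$, let $\Det_I$ be the principal minor indexed by $I$ (for $\beta=4$, the Pfaffian of the corresponding $2\times2$ blocks). It lies in $\mathcal P_\kappa$ for $\kappa=(1^{|I|})$. Let $K_\kappa(Z,M)=\sum_pp(Z)\overline{p(M)}$, where $p$ runs over a basis of $\mathcal P_\kappa$ that is orthonormal for the standard Gaussian law. Finally, let $(x)_\kappa=\prod_i(x-\beta(i-1)/2)_{\kappa_i}$ be the generalized rising factorial.

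\begin{lemma}[\cite{FK1,FK2}]\label{l:fk}
Let $G$ be a standard Gaussian. For $p\in\mathcal P_\kappa$, $x>-1$, $M\in V_N$, and $Z$ near $0$,
\begin{align}
\E|p(S)|^2&=\E|p(G)|^2/(\nu)_\kappa,\label{fk1}\\
\Det(\e-Z)^x&=\sum_\kappa(-x)_\kappa K_\kappa(Z,\e),\label{fk2}\\
\E|\Det(M+G)|^{2x}&=\prod_{j=0}^{N-1}\frac{\Gamma(1+x+j\beta/2)}{\Gamma(1+j\beta/2)}\cdot\sum_\kappa(-1)^{|\kappa|}\frac{(-x)_\kappa}{(\nu)_\kappa}K_\kappa(M,M).\label{fk3}
\end{align}
\end{lemma}

The last formula is the Gindikin gamma integral combined with Kummer's relation. Indeed, $M+G$ has density $e^{-\|M\|^2}|\sum_\kappa K_\kappa(\cdot,M)|^2$ relative to $G$. So the left side of \eqref{fk3} equals $\E|\Det G|^{2x}$ times $e^{-\|M\|^2}{}_1F_1(\nu+x;\nu;MM^*)={}_1F_1(-x;\nu;-MM^*)$.

\begin{lemma}\label{l:weights}
Let $\phi=\log|\Det|^2$ and $a_k=\|\phi^{(k)}\|_2^2$. Then $a_k=T_N(k)/k^2$ for $k\geq1$, where $T_N(k)=\E|\sum_i\omega_i^k|^2$. Further, there is a measure $\pi_\beta$ on $(0,\infty)$ of total mass $8\pi^{3/2}c_\beta$ such that, for every bounded continuous $h$ on $(0,\infty)$,
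\begin{equation}\label{weightlimit}
\lim_{N\to\infty}\sum_{k\ge1}a_k\sqrt{k/N}\;h(k/N)=\int h\,d\pi_\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $d_\kappa=\dim\mathcal P_\kappa$, and let $h_\kappa$ be the derivative of $(-x)_\kappa$ at $x=0$. Differentiating the Taylor coefficients in \eqref{fk3} gives
\[
\E\,\phi(M+G)=\E\,\phi(G)+\sum_{|\kappa|\ge1}(-1)^{|\kappa|}\frac{h_\kappa}{(\nu)_\kappa}K_\kappa(M,M).
\]
In orthonormal coordinates, the complex Hermite polynomial $H_{mn}$ satisfies $\E H_{mn}(M+G)=M^m\overline M{}^n$ and $\|H_{mn}\|_2^2=m!\,n!$. So as $p,p'$ run over an orthonormal basis of homogeneous holomorphic polynomials, the products $p(M)\overline{p'(M)}$ are the images of an orthonormal system under $\psi\mapsto\E\,\psi(M+G)$. It follows that $a_k=\sum_{|\kappa|=k}d_\kappa h_\kappa^2/(\nu)_\kappa^2$.

Differentiating \eqref{fk2} at $x=0$ gives $-k^{-1}\sum_i\omega_i^k=\sum_{|\kappa|=k}h_\kappa K_\kappa(S,\e)$. The terms on the right are orthogonal, since the modules are inequivalent. Summing \eqref{fk1} over a basis gives $K_\kappa(\e,\e)=d_\kappa/(\nu)_\kappa$, and applying \eqref{fk1} again gives $\E|K_\kappa(S,\e)|^2=d_\kappa/(\nu)_\kappa^2$. This proves the first claim.

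The form factors $T_N(k)$ are classical \cite{HKSSZ}. With $m=\min(k,N)$, they equal
\[
2m-\sum_{j=1}^{m}\frac k{k+\frac{N+1}2-j}\quad(\beta=1),\qquad m\quad(\beta=2),\qquad \frac k2+\frac14\sum_{j=1}^k\frac k{N+\frac12-j}\quad(\beta=4),
\]
except that $T_N(k)=N$ when $\beta=4$ and $k>2N$. Thus $T_N(k)\le Cm\big(1+\log_+\frac N{1+|N-k|}\big)$. Also, $T_N(k)/N\to\Phi_\beta(y)$ when $k/N\to y\ne1$, where $\Phi_2(y)=\min(y,1)$ and
\[
\Phi_1(y)=\begin{cases}2y-y\log(1+2y),&y\le1,\\2-y\log\frac{2y+1}{2y-1},&y>1,\end{cases}\qquad
\Phi_4(y)=\begin{cases}\frac y2-\frac y4\log|1-y|,&y\le2,\\1,&y>2.\end{cases}
\]
Dominated convergence gives \eqref{weightlimit} with $\pi_\beta(dy)=\Phi_\beta(y)y^{-3/2}dy$. After the substitution $y=x^2$, the total mass is an elementary integral. It equals $12-\sqrt2\pi-2\sqrt2\log(1+\sqrt2)$, $4$, and $3\sqrt2-\log(1+\sqrt2)$ for $\beta=1,2,4$, respectively.
\end{proof}

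The remaining lemmas of this section are proved in Section~\ref{s:technical}. The first says that $s_i$ is roughly of order $i$. Set
\[
n(t)=\sum_{i=1}^N\frac{t^2}{s_i^2+t^2},\qquad \mu_k=\prod_{j=0}^{k-1}\Big(1+\frac{j\beta}2\Big),
\]
and let $\mathcal E_k$ be the $k$-th elementary symmetric polynomial in $s_2^{-2},\dots,s_N^{-2}$.

\begin{lemma}\label{l:edge}
For a standard Gaussian and every integer $p\ge2$,
\begin{gather}
\|n(t)\|_p\le C_pt\quad(t\ge1),\qquad \|n(t)^{-1}\|_p\le4/t\quad(\sqrt{2p}\le t\le N),\label{nbounds}\\
\|(1+s_i)^{-1}\|_p\le\frac{C_p}i,\qquad \E[\mathcal E_k]\le\frac1{N^k\mu_k}\binom{N-1}k.\label{sbounds}
\end{gather}
Moreover, $s_1^2$ is exponential with mean one, and $s_L$ is tight as $N\to\infty$ for each fixed $L$.
\end{lemma}

The next two lemmas measure how fast the two members of a $\tau$-pair decouple.

\begin{lemma}\label{l:overlap}
Let $(Z,Z')$ be a $\tau$-pair, and let $H\in V_N$ be a function of $Z$ with $\|H\|\le1$ and rank at most $m$. Define
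\[
\Xi(H)=\sum_j\frac{|\langle H,E_j'\rangle|}{1+s_j'},\qquad \Omega=\sum_{i,j}\frac{|\langle E_i,E_j'\rangle|}{(1+s_i)(1+s_j')}.
\]
Then $\|\Xi(H)\|_4\le C_m(1+\tau)^{-9/10}$ and $\|\Omega\|_2\le C(1+\tau)^{-7/8}$.
\end{lemma}

\begin{lemma}\label{l:mixing}
Let $\psi,\chi$ be real, Lipschitz, invariant functions with variance at most $\sigma^2$. Suppose that $\psi$ satisfies
\begin{equation}\label{localized}
|s_i\,\partial\psi/\partial s_i|\le B(1+s_i)^{-2}\qquad\text{almost everywhere, for all }i,
\end{equation}
and that $\chi$ does too. Then $|\cov[\psi(Z),\chi(Z')]|\le C\sigma(\sigma+B)(1+\tau)^{-7/8}$ for every $\tau$-pair.
\end{lemma}

Finally, determinant ratios depend mostly on a small corner. For $Y\in V_N$ and $0\le L\le N$, let $Y^{[L]}$ be the orthogonal projection of $Y$ onto the upper left copy of $V_L$. Put
\[
p(\zeta;Y)=\frac{\Det(\Sigma+\zeta Y)}{\Det\Sigma},\qquad \Theta_L=(1+s_1^{-2})\sum_{i>L}s_i^{-2}.
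\]

\begin{lemma}\label{l:corner}
Let $\Sigma$ come from a standard Gaussian, and let $Y$ be independent of $\Sigma$. Suppose that $Y$ is either a standard Gaussian or a copy of $\sqrt\nu S$. Then $(L+1)\Theta_L$ is tight, uniformly in $L$ and $N$. There are random variables $\Lambda(\zeta)\ge0$ such that
\[
\E\big[|p(\zeta;Y)-p(\zeta;Y^{[L]})|^2\,\big|\,\Sigma\big]\le\Theta_L\Lambda(\zeta),\qquad \E\Lambda(\zeta)\le C|\zeta|^2(1+|\zeta|)^{12}e^{|\zeta|^2}.
\]
In the Gaussian case, the first bound also holds for the holomorphic gradient in $Y$ of $p(\zeta;Y)-p(\zeta;Y^{[L]})$.
\end{lemma}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

In this section, all points lie in a fixed disk containing the unit neighborhoods of the sets $A_N$. Define
\[
v_j(z)=\frac{b_jz^j}{\sqrt{q(z)}},\qquad Z_z=\sum_jv_j(z)G_j,\qquad \rho(w,z)=\sum_jv_j(w)\overline{v_j(z)},\qquad u=|\rho|^2 .
\]
Then $(Z_z,Z_w)$ is a $\tau$-pair with $\tau=N(1-u(z,w))$. The function $u$ is smooth. Since $b_0,b_1>0$, we have $\lambda>0$, and $u<1$ off the diagonal. Taylor expansion and compactness give
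\begin{equation}\label{u}
1-u(z,w)=\lambda(z)^2|z-w|^2+O(|z-w|^3),\qquad c|z-w|^2\le1-u(z,w)\le C|z-w|^2 .
\end{equation}
In particular, $R$ is of order $\sqrt Nr_N$ and tends to infinity.

\subsection{Variance Calculation}
Let $X(f)$ be the sum of $f$ over the eigenvalues, minus its mean. For $0<\eps\le1$, let $f_\eps$ be the convolution of $\one_{A_N}$ with a standard mollifier supported in the disk of radius $\eps/\sqrt N$.

\begin{lemma}\label{l:variance}
We have $\var[X_N]/R\to c_\beta$, and
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\frac{\var[P_{T/N}X_N]}R=0,\qquad \lim_{\eps\to0}\limsup_{N\to\infty}\frac{\var[X_N-X(f_\eps)]}R=0 .
\]
\end{lemma}

\begin{proof}
For smooth compactly supported $f$, Green's formula gives
\begin{equation}\label{green}
X(f)=\frac1{4\pi}\int\Delta f(z)\,\phi(Z_z)\,dz .
\end{equation}
By \eqref{mehler}, $X(f)$ has only even chaos components. The one of order $2k$ has variance $a_kQ_k(f)$, where
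\[
Q_k(f)=\frac1{16\pi^2}\iint f(z)f(w)\,\Delta_z\Delta_wu(z,w)^k\,dz\,dw .
\]
This extends to bounded measurable $f$ by bounded almost everywhere approximation, because there are at most $Nd$ eigenvalues and their intensity has a density. The kernel $u^k$ is positive definite, so $Q_k^{1/2}$ is a seminorm.

By \eqref{u}, $u\le e^{-c|z-w|^2}$ and $|\nabla u|\le C|z-w|$. Hence each derivative of $u^k$ of order $m$ is bounded by $C_mk^{m/2}e^{-ck|z-w|^2}$. Taking $m=4$ gives
\begin{equation}\label{Qtrivial}
Q_k(f)\le Ck\int f(z)^2\,dz .
\end{equation}
By the divergence theorem, with $\mathbf n$ the outer normal,
\begin{equation}\label{Qboundary}
Q_k(\one_{A_N})=\frac1{16\pi^2}\int_{\partial A_N}\int_{\partial A_N}\partial_{\mathbf n(z)}\partial_{\mathbf n(w)}u(z,w)^k\,|dw|\,|dz| .
\end{equation}
Any disk of radius $h$ meets $\partial A_N$ in length at most $Ch$, so the inner integral is $O(\sqrt k)$. Thus $Q_k(\one_{A_N})\le Cr_N\sqrt k$. The same bound holds for translates of $A_N$, and hence for $f_\eps$ by convexity.

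Suppose now that $k/N$ stays in a compact subset of $(0,\infty)$, so that $r_N\sqrt k\to\infty$. For $w=z+\xi/\sqrt k$ with $\xi$ bounded, and with $\lambda=\lambda(z)$, the integrand in \eqref{Qboundary} is
\[
k\Big(2\lambda^2\,\mathbf n(z)\cdot\mathbf n(w)-4\lambda^4(\mathbf n(z)\cdot\xi)(\mathbf n(w)\cdot\xi)\Big)e^{-\lambda^2|\xi|^2}+o(k).
\]
Write $z=z_0+r_Nx$ with $x\in\partial A$. Almost every $x$ is a Lebesgue point for the derivative of the function whose graph describes $\partial A$ locally. At such a point, the magnified boundary converges to the tangent line, together with its normal and length measure. The inner integral is therefore $\sqrt k\,(2\sqrt\pi\lambda(z)+o(1))$. By dominated convergence in $x$,
\[
Q_k(\one_{A_N})=\frac{1+o(1)}{8\pi^{3/2}}\,R\sqrt{k/N}.
\]
Since $Q_k(\one_{A_N})\le CR\sqrt{k/N}$ for all $k$, \eqref{weightlimit} yields $\var[X_N]/R\to c_\beta$. It also bounds the first $\limsup$ in the statement by $C\int e^{-4Ty}\pi_\beta(dy)$.

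Finally, $f_\eps-\one_{A_N}$ is supported on a set of area $O(r_N\eps/\sqrt N)$. Using \eqref{Qtrivial}, we get
\[
Q_k(f_\eps-\one_{A_N})\le CR\sqrt{k/N}\,\min\big(1,\eps\sqrt{k/N}\big).
\]
So the second $\limsup$ is at most $C\int\min(1,\eps\sqrt y)\,\pi_\beta(dy)$. Both integrals tend to zero because $\pi_\beta$ is finite.
\end{proof}

\subsection{Regularization}
Fix $\eps$, allow constants to depend on it, and set $g=\Delta f_\eps/(4\pi)$. Then $\int g=0$ and $|g|\le CN$. The support of $g$ lies within distance $N^{-1/2}$ of $\partial A_N$ and has diameter $O(R/\sqrt N)$. Since $\partial A$ is Lipschitz, for all $z$ and all $D\ge1$,
\begin{equation}\label{gmass}
\int_{\sqrt N|w-z|\le D}|g(w)|\,dw\le CD,\qquad \int|g(w)|\,dw\le CR .
\end{equation}
Summing over dyadic annuli, we deduce that
\begin{equation}\label{gsums}
\int_{\sqrt N|w-z|>D}\frac{|g(w)|\,dw}{(1+N|z-w|^2)^{7/8}}\le CD^{-3/4},\qquad \int\frac{|g(w)|\,dw}{(1+N|z-w|^2)^{3/8}}\le CR^{1/4}.
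\end{equation}
Let $(\psi_z)$ be a measurable family of functions satisfying the hypotheses of Lemma~\ref{l:mixing} with the same $\sigma$ and $B$. That lemma, \eqref{u}, \eqref{gmass}, and \eqref{gsums} give
\begin{equation}\label{average}
\var\Big[\int g(z)\psi_z(Z_z)\,dz\Big]\le C\sigma(\sigma+B)R .
\end{equation}

For $0\le\delta\le1$, let $\phi_\delta=\sum_i\log(s_i^2+\delta^2)$. Then $\phi_0$ differs from $\phi$ by a constant. For $\delta>0$, we consider the centered random variable
\[
F=\int g(z)\,\phi_\delta(Z_z)\,dz .
\]
It is a smooth Lipschitz function of $\mathbf G=(G_0,\dots,G_d)$, since
\begin{equation}\label{gradient}
\nabla\phi_\delta(Z)=2\sqrt N\sum_i\frac{s_i}{s_i^2+\delta^2}E_i=2\sqrt N\,J(\sqrt NZ),\qquad J(M)=M(M^*M+\delta^2)^{-1}.
\end{equation}

\begin{lemma}\label{l:regular}
We have $\var[F-X(f_\eps)]\le C\delta^{1/4}R$, with $C$ independent of $\delta$.
\end{lemma}

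\begin{proof}
Treating $s_i\le1$ and $s_i>1$ separately, we see that
\[
0\le\phi_\delta-\phi_0=\sum_i\log(1+\delta^2/s_i^2)\le C\delta^{1/4}(1+s_1^{-1/4})\sum_i(1+s_i)^{-2}.
\]
By Lemma~\ref{l:edge} and H\"older's inequality, $\|\phi_\delta-\phi_0\|_2\le C\delta^{1/4}$. For $0<\delta'<\delta$, the function $\phi_\delta-\phi_{\delta'}$ is Lipschitz and satisfies \eqref{localized} with $B=4$. Apply \eqref{average} to it, let $\delta'\to0$, and use \eqref{green}.
\end{proof}

\subsection{Decoupling}
We now also fix $\delta>0$ and $T>0$, and allow constants to depend on them. For a $\tau$-pair with $\rho\ge0$, define
\[
\gamma=\Re\big\langle J(\sqrt NZ),J(\sqrt NZ')\big\rangle .
\]
By \eqref{gradient}, $|\gamma|\le C\Omega$. The matrix $\hat Y=\kk(Z)^{-1}Y$ is a standard Gaussian independent of $Z$. Since $J$ commutes with $\mathcal K$, we have $\gamma=\Re\langle J(\Sigma),J(\rho\Sigma+\sqrt\tau\hat Y)\rangle$.

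\begin{lemma}\label{l:local}
Given $\tau_0,\eta>0$, there are $L$ and $B$ such that the following holds for large $N$ and all $0<\tau\le\tau_0$. There is a function $\tilde\gamma$ of $(s_1,\dots,s_L,\hat Y^{[L]})$, depending measurably on $\tau$, with $\E|\gamma-\tilde\gamma|\le\eta$. It is bounded by $B$, is $B$-Lipschitz in $(s_1,\dots,s_L)$, and vanishes when $s_L>B$.
\end{lemma}

\begin{proof}
In this proof, tightness and limits as $L\to\infty$ are uniform in $\tau\le\tau_0$ and $N\ge\max(L,2\tau_0)$. Put $\zeta=\sqrt\tau/\rho$, which is bounded. Let $M=\Sigma+\zeta\hat Y$, $p=p(\zeta;\hat Y)$, and $p_L=p(\zeta;\hat Y^{[L]})$. Let $X=(M^*)^{-1}$, and let $X_L$ be the inverse of $(M^{[L]})^*$ within the corner, extended by zero.

The derivatives of $p$ and $p_L$ in a direction $H$ are $\zeta p\langle H,X\rangle$ and $\zeta p_L\langle H,X_L\rangle$. So Lemma~\ref{l:corner} shows that $p-p_L$ and $\|\bar pX-\bar p_LX_L\|$ tend to zero in probability. The variable $\|X\|^2=\rho^2\sum_i(s_i')^{-2}\le\Theta_0'$ is tight. So is $\log|p|^2=\phi(Z')-\phi(Z)-N\log\rho^2$, because \eqref{mehler} and \eqref{weightlimit} give
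\[
\E\big(\phi(Z')-\phi(Z)\big)^2=2\sum_ka_k(1-\rho^{2k})\le2\sum_ka_k\sqrt{k\tau/N}\le C\sqrt{\tau_0}.
\]
It follows that $\|X-X_L\|\to0$ in probability.

Applying an odd Lipschitz function to the singular values of a matrix is Lipschitz for the Hilbert--Schmidt norm, with the same constant. This follows from the corresponding fact for Hermitian matrices, by Hermitization. Now $J(\rho M)$ and $J(\rho M^{[L]})$ are obtained in this way from $X/\rho$ and $X_L/\rho$, using the $1$-Lipschitz function $x/(1+\delta^2x^2)$. Also, $\|J(\Sigma)-J(\Sigma^{[L]})\|^2\le\Theta_L$ and $\|J(\Sigma)\|^2\le\Theta_0$. Therefore
\[
\gamma_L=\Re\big\langle J(\Sigma^{[L]}),J(\rho\Sigma^{[L]}+\sqrt\tau\hat Y^{[L]})\big\rangle
\]
satisfies $\gamma_L-\gamma\to0$ in probability. On $V_L$, the map $J$ is bounded and Lipschitz. So $\gamma_L$ is Lipschitz in $(s_1,\dots,s_L)$, with a constant depending only on $L$ and $\delta$.

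Let $[x]_K$ be the truncation of $x$ to $[-K,K]$. Since $\|\gamma\|_2\le C$, we can choose $K$ with $\E|\gamma-[\gamma]_K|\le\eta/3$. Next, choose $L$ with $\E|[\gamma]_K-[\gamma_L]_K|\le\eta/3$. Finally, by Lemma~\ref{l:edge}, choose $K'$ with $K\,\P(s_L>K')\le\eta/3$. Then $\tilde\gamma=[\gamma_L]_K\min(1,(K'+1-s_L)_+)$ has the required properties.
\end{proof}

Let $\mathbf G'$ be an independent copy of $\mathbf G$, and let $\mathbf G^t=e^{-t}\mathbf G+\sqrt{1-e^{-2t}}\,\mathbf G'$. Define
\[
\Upsilon=\frac12\int_0^{T/N}e^{-t}\,\nabla F(\mathbf G)\cdot\nabla F(\mathbf G^t)\,dt,\qquad h=\exp\big(\iu\theta F/\sqrt R\big).
\]
Integrating \eqref{ou} over $[0,T/N]$ gives
\begin{equation}\label{stein}
\E[h\,(F-P_{T/N}F)]=\frac{\iu\theta}{\sqrt R}\,\E[h\Upsilon],\qquad \E[F\,(F-P_{T/N}F)]=\E\Upsilon .
\end{equation}

\begin{lemma}\label{l:decouple}
We have $\E[h(\Upsilon-\E\Upsilon)]=o(R)$, uniformly for $\theta$ in bounded sets.
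\end{lemma}

\begin{proof}
Given $z,w$ and $0<t\le T$, let $Z=Z_z$. Let $Z'$ be $\sum_jv_j(w)G_j^{t/N}$ multiplied by the phase of $\overline{\rho(w,z)}$. This is a $\tau$-pair with correlation $e^{-t/N}|\rho(w,z)|\ge0$. By \eqref{u},
\[
cN|z-w|^2\le\tau\le2T+CN|z-w|^2 .
\]
Let $\gamma_{z,w,t}$ be the corresponding value of $\gamma$. The $j$-th component of $\nabla F$ is $\int g(z)\overline{v_j(z)}\nabla\phi_\delta(Z_z)\,dz$, so \eqref{gradient} gives
\[
\Upsilon=2\int_0^T\!\!\iint e^{-t/N}|\rho(w,z)|\,g(z)g(w)\,\gamma_{z,w,t}\,dz\,dw\,dt .
\]
Fix $D\ge1$ and $\eta>0$. Define $\Upsilon_1$ by restricting this integral to $\sqrt N|z-w|\le D$ and replacing $\gamma$ by the function $\tilde\gamma$ of Lemma~\ref{l:local}, with $\tau_0=2T+CD^2$. By Lemma~\ref{l:overlap}, \eqref{gmass}, and \eqref{gsums},
\[
\E|\Upsilon-\Upsilon_1|\le C(D^{-3/4}+D\eta)R .
\]
We may take $D$ large and then $\eta$ small, so it suffices to treat $\Upsilon_1$. From now on, constants may depend on $D$ and $\eta$. Let $\psi_\tau$ be the invariant function obtained by averaging $\tilde\gamma$ over its Gaussian argument. Define $\Upsilon_2$ by replacing $\tilde\gamma$ with $\psi_\tau(Z_z)$ in $\Upsilon_1$.

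We first compare $\Upsilon_1$ with $\Upsilon_2$. Fix $z,w,t$, and write $\kk=\kk(Z_z)$. A unitary change of coordinates in $\C^{d+1}$ replaces $\mathbf G$ by independent standard Gaussians $Z_z,Y_1,\dots,Y_d$, with
\[
Z_{z'}=\rho(z',z)Z_z+\sum_{j=1}^d\alpha_j(z')Y_j,\qquad \sum_j|\alpha_j(z')|^2=1-u(z,z')\le C|z-z'|^2 .
\]
Let $\hat Y_j=\kk^{-1}Y_j$. Let $\mathcal O$ be the $\sigma$-algebra generated by $Z_z$ and the matrices $\hat Y_j-\hat Y_j^{[L]}$. Given $\mathcal O$, the variable $h$ is a function of the Gaussian vector $\mathcal Y=(\hat Y_j^{[L]})_{j\le d}$, whose dimension is bounded. The Gaussian argument of $\tilde\gamma$ is a linear combination of the components of $\mathcal Y$ and the corners of the matrices $\kk^{-1}G_j'$. It is independent of $\mathcal O$, so $\E[\tilde\gamma\mid\mathcal O]=\psi_\tau(Z_z)$. The Gaussian Poincar\'e inequality in $L^1$ now gives
\[
\big|\E[h(\tilde\gamma-\psi_\tau(Z_z))]\big|=\big|\E[(h-\E[h\mid\mathcal O])\tilde\gamma]\big|\le\frac{C|\theta|}{\sqrt R}\,\E\|\nabla_{\mathcal Y}F\| .
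\]
For a unit vector $H\in V_L$, the derivative of $F$ with respect to $\hat Y_j$ in the direction $H$ is
\[
\int g(z')\,\Re\big\langle\alpha_j(z')\,\kk H,\nabla\phi_\delta(Z_{z'})\big\rangle\,dz' .
\]
By \eqref{gradient}, the integrand is bounded by $C|g(z')|\sqrt N|z-z'|\,\Xi(\kk H)$, where $\Xi$ refers to the pair $(Z_z,Z_{z'})$. The matrix $\kk H$ is a function of $Z_z$ and has rank at most $2L$. Lemma~\ref{l:overlap} and the second bound in \eqref{gsums} therefore give $\E\|\nabla_{\mathcal Y}F\|\le CR^{1/4}$. Integrating over $z,w,t$ with \eqref{gmass}, we conclude that
\[
\big|\E[h(\Upsilon_1-\Upsilon_2)]\big|\le C|\theta|R^{3/4}.
\]

It remains to treat $\Upsilon_2$. Integrating first in $w$ and $t$, we can write $\Upsilon_2=\int g(z)\psi_z(Z_z)\,dz$. By \eqref{gmass} and Lemma~\ref{l:local}, the $\psi_z$ are uniformly bounded and uniformly Lipschitz functions of $(s_1,\dots,s_L)$ that vanish when $s_L>B$. They satisfy \eqref{localized} with a constant independent of $z$ and $N$, so $\var[\Upsilon_2]\le CR$ by \eqref{average}. Since $\E\Upsilon_1=\E\Upsilon_2$, the lemma follows.
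\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{t:main}]
The variance was computed in Lemma~\ref{l:variance}. Fix $0<\eta<1$. By Lemmas~\ref{l:variance} and \ref{l:regular}, we can choose $\eps$, then $\delta$, and then $T$ so that for large $N$,
\[
\|F-X_N\|_2\le\eta\sqrt R,\qquad \|P_{T/N}F\|_2\le2\eta\sqrt R .
\]
The second identity in \eqref{stein} then gives $|\E\Upsilon/R-c_\beta|\le C_0\eta$ for large $N$, with $C_0$ absolute. Let $\varphi(\theta)=\E h$. By the first identity in \eqref{stein},
\[
\varphi'(\theta)=\frac{\iu}{\sqrt R}\,\E[h\,P_{T/N}F]-\frac\theta R\,\E[h\Upsilon].
\]
Lemma~\ref{l:decouple} now yields
\[
|\varphi'(\theta)+c_\beta\theta\varphi(\theta)|\le(2+C_0|\theta|)\eta+o(1),
\]
uniformly on bounded sets. We integrate the derivative of $e^{c_\beta\theta^2/2}\varphi(\theta)$ and replace $F$ by $X_N$, obtaining
\[
\limsup_{N\to\infty}\Big|\E\,e^{\iu\theta X_N/\sqrt R}-e^{-c_\beta\theta^2/2}\Big|\le(3+C_0|\theta|)\,|\theta|\,\eta .
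\]
Since $\eta$ was arbitrary, the theorem follows from L\'evy's continuity theorem.
\end{proof}

\section{Proof of Theorem~\ref{t:single}}\label{s:single}

We show that $W_N$ and the pencil $G_0+zG_1$ can be coupled so that their counts in $r_NA$ are equal with probability tending to one. This suffices, by Theorem~\ref{t:main}. Indeed, the mean count for the pencil is $Nr_N^2\operatorname{area}(A)/\pi+O(Nr_N^4)$, and $\ell_\lambda(r_N\partial A)\sim r_N\ell(\partial A)$. Below, $\alpha$ is a sufficiently small absolute constant.

\subsection{Coupling}
By invariance, we may realize $\sqrt NG_0$ as $\kk\Sigma$ with $\kk$ Haar distributed and independent of $\Sigma$. After multiplication by $\sqrt N$, the eigenvalues of the pencil and of $W_N$ are then distributed as the zeros of
\[
p_1(\zeta)=p(\zeta;Y)\qquad\text{and}\qquad p_2(\zeta)=p(\zeta;\sqrt\nu S),
\]
respectively. Here $Y$ is a standard Gaussian, and $(Y,S)$ is independent of $\Sigma$. We are free to choose the joint law of $Y$ and $S$.

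Let $L=\lfloor N^{1/7}\rfloor$. The singular values of $S^{[L]}$ form a Jacobi ensemble \cite{Fo1}. Equivalently, $\sqrt\nu S^{[L]}$ has a density on $V_L$ proportional to $\prod_{i=1}^L(1-y_i/\nu)_+^{\nu-2-\beta(L-1)}$. Here the $y_i$ are the squared singular values of $M\in V_L$, so that $\sum_iy_i=\|M\|^2$. On the set $\{\|M\|^2\le L^3\}$, the ratio of this density to the standard Gaussian density is constant up to a factor $1+O(L^6/N)$. This set has probability at least $1-2/L$ under both laws, since both give $\E\|M\|^2=\dim V_L\le2L^2$ by \eqref{fk1}. So the total variation distance between the two laws tends to zero. We choose a coupling for which $Y^{[L]}=\sqrt\nu S^{[L]}$ with probability tending to one.

\subsection{Comparison of Zeros}
All bounds on $p_1$ and $p_2$ in this subsection hold with probability tending to one. Let $\mathcal D$ be the disk of radius $N^{2\alpha}$ about the origin. Every entire function $p$ satisfies
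\[
|p(\zeta)|^2e^{-|\zeta|^2}\le C\int_{|\xi-\zeta|\le1}|p(\xi)|^2e^{-|\xi|^2}\,d\xi,
\]
by the mean value inequality for $p(\xi)e^{-\bar\zeta\xi}$. In Lemma~\ref{l:corner}, we have $\E\int_{4\mathcal D}\Lambda(\zeta)e^{-|\zeta|^2}d\zeta\le CN^{32\alpha}$. We apply that lemma to $p_1$ and $p_2$, once with the above $L$ and once with $L=0$. Markov's inequality gives
\begin{equation}\label{close}
|p_1-p_2|^2\le N^{-1/8}e^{|\zeta|^2}\quad\text{and}\quad|p_1|^2+|p_2|^2\le Ne^{|\zeta|^2}\qquad\text{on }3\mathcal D .
\end{equation}
Thus $\log|p_i|\le N^{5\alpha}$ on $3\mathcal D$, while $p_i(0)=1$. By the Poisson--Jensen formula, the norm of $\log|p_i|$ in $L^2(\mathcal D)$ is at most $CN^{7\alpha}$.

We also need a lower bound on $|p_1|$. For $\zeta\in\mathcal D$ and $z=\zeta/\sqrt N$, the variable $\log|p_1(\zeta)|^2$ has the law of
\[
N\log(1+|z|^2)+\phi(Z_z)-\phi(Z_0)\ge|\zeta|^2-1+\phi(Z_z)-\phi(Z_0).
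\]
Setting $M=0$ in \eqref{fk3} shows that $\E\,e^{x(\phi-\E\phi)}\le N^{Cx^2}$ for $|x|\le1/2$. Hence
\[
\P\big(|p_1(\zeta)|^2\le N^{-1/16}e^{|\zeta|^2}\big)\le N^{-c_0}
\]
for large $N$, with $c_0>0$ absolute. So the set of $\zeta\in\mathcal D$ where this event occurs has area at most $N^{5\alpha-c_0}$. Off this set, \eqref{close} gives $|p_2/p_1-1|\le N^{-1/32}$. On this set, we use the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{logs}
\int_{\mathcal D}\big|\log|p_2|-\log|p_1|\big|\,d\zeta\le CN^{4\alpha-1/32}+CN^{10\alpha-c_0/2}.
\end{equation}

Let $A'=\sqrt Nr_NA$. Choose smooth functions $f_-\le\one_{A'}\le f_+$ that equal $\one_{A'}$ outside the $N^{-2\alpha}$-neighborhood of $\partial A'$ and satisfy $|\Delta f_\pm|\le CN^{4\alpha}$. This neighborhood has area $O(N^{-\alpha})$, and the zeros of $p_1$ have intensity at most $1/\pi$. So it contains no zero of $p_1$, and the sums of $f_\pm$ over these zeros both equal the number $n_1$ of zeros in $A'$. By Green's formula and \eqref{logs}, the sums of $f_\pm$ over the zeros of $p_2$ are $n_1+o(1)$. The number of zeros of $p_2$ in $A'$ is an integer between these two sums, so it equals $n_1$. \qed

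\section{Technical Estimates}\label{s:technical}

\begin{proof}[Proof of Lemma~\ref{l:edge}]
Put $n_i=t^2/(x_i+t^2)$ and $n=n(t)$. Let
\[
\mathcal Q=\sum_in_i^2+\beta\sum_{i<j}n_in_j,\qquad \mathcal R=\sum_in_i^2(1-n_i),
\]
so that $n^2/2\le\mathcal Q\le2n^2$ and $0\le\mathcal R\le n$. We integrate by parts in \eqref{laguerre} along the vector field $\sum_i(1-n_i)\partial_{x_i}$, whose $i$-th component vanishes at $x_i=0$. For every integer $m$, this gives
\[
\E[n^m\mathcal Q]=t^2\,\E[n^m(1-n/N)]+m\,\E[n^{m-1}\mathcal R].
\]
Negative moments are finite because $n\ge n_1$. For $m\ge0$, we get $\E n^{m+2}\le2(t^2+m)\E n^m$, which proves the first bound in \eqref{nbounds}. For $m=-p$ and $\sqrt{2p}\le t\le N$, we get
\[
\tfrac12t^2\,\E n^{-p}\le2\,\E n^{2-p}+t\,\E n^{1-p}.
\]
By H\"older's inequality, $y=t\|n^{-1}\|_p$ satisfies $y^2\le4+2y$. This proves the second bound.

If $s_i\le t$, then $n(t)\ge i/2$. So $\P(1+s_i\le t)\le C_p(t/i)^p$ for all $t>0$ and all $p$, which gives the first bound in \eqref{sbounds}. If $s_L>t^2$, then $n(t)\le L+2t^{-2}n(t^2)$. The right side has mean at most $L+C$, while $\P(n(t)\le\sqrt t)\le16/t$ for $2\le t\le N$. Hence $s_L$ is tight.

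Finally, substitute $x_{i+1}=x_1+Ny_i$ in \eqref{laguerre}. Then $x_1$ is exponential with mean one, and the $y_i$, in random order, have density proportional to $\prod_iy_i^\beta e^{-y_i}\prod_{i<j}|y_i-y_j|^\beta$. Aomoto's formula \cite[Chapter 4]{Fo2} states that for $m$ variables with the weight $y^{\beta-1}e^{-y}$ in place of $y^\beta e^{-y}$, the mean of $y_1\cdots y_l$ is $\prod_{j=1}^l(\beta+(m-j)\beta/2)$. Taking $m=N-1$ and dividing the case $l=m-k$ by the case $l=m$, we find
\[
\E[(y_1\cdots y_k)^{-1}]=\prod_{j=0}^{k-1}(\beta+j\beta/2)^{-1}\le\mu_k^{-1}.
\]
Since $x_{i+1}\ge Ny_i$, the bound on $\E[\mathcal E_k]$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:overlap}]
Let $x$ be a unit vector that is a function of $Z$, and set $U(t)=t^2x^*(NZ'Z'^*+t^2)^{-1}x$. We first show that
\begin{equation}\label{U}
\|U(t)\|_4\le C\min\Big(1,\frac{t+\tau^{1/10}}{1+\tau}\Big),\qquad t\ge1 .
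\end{equation}
Since $U(t)$ is increasing in $t$ and at most one, we may assume that $\tau$ is large and $\tau^{1/10}\le t\le\tau$. We apply to $Z$ and $Y$ an element of $\mathcal K$, depending only on $Z$, that turns $x$ into the first basis vector. This preserves the singular values of $Z'$ and the conditional law of $Y$.

Let $M$ be the resulting image of $\sqrt NZ'$. Let $M_0$ be $M$ without its first row and column, and let $\xi$ be the first row of $M$ without its first entry. Then
\[
\frac{t^2}{U(t)}=\min_{w_1=1}\big(\|M^*w\|^2+t^2\|w\|^2\big)\ge\min_{w'}\big(\|\xi^*+M_0^*w'\|^2+t^2\|w'\|^2\big)=\xi Q\xi^*,
\]
where $Q=t^2(M_0^*M_0+t^2)^{-1}$. We have $0\le Q\le1$, and $\Tr Q\ge n'(t)-1$ by interlacing. Given $Z$ and $M_0$, the entries of $\xi$ are independent complex Gaussians with a common variance of at least $\tau/2$. Whatever their means, for $y>0$,
\[
\E\big[e^{-y\,\xi Q\xi^*}\mid Z,M_0\big]\le\det(1+y\tau Q/2)^{-1}\le(1+y\tau/2)^{-\Tr Q}.
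\]
Integrating against $y^3dy$ bounds the conditional mean of $(\xi Q\xi^*)^{-4}$ by $C(\tau\Tr Q)^{-4}$ on the event $\Tr Q\ge8$. By \eqref{nbounds} with $p=4$ and $p=40$,
\[
\E\,U(t)^4\le Ct^8\tau^{-4}\,\E\,n'(t)^{-4}+\P(n'(t)\le9)\le C(t/\tau)^4+Ct^{-40}\le C(t/\tau)^4 .
\]
This proves \eqref{U}. By transposition, it also holds with $Z'^*Z'$ in place of $Z'Z'^*$.

Each $E_j'$ is a partial isometry. The matrices $\Pi_j=E_j'E_j'^*$ and $\tilde\Pi_j=E_j'^*E_j'$ are the spectral projections of $Z'Z'^*$ and $Z'^*Z'$. Let $x_l,y_l$, $l\le m$, be left and right singular vectors of $H$. Then
\begin{equation}\label{projections}
|\langle H,E_j'\rangle|\le\sum_{l\le m}\big(\|\Pi_jx_l\|^2+\|\tilde\Pi_jy_l\|^2\big).
\end{equation}
Also, $(1+s)^{-1}\le4\sum_tt/(s^2+t^2)$, where $t$ runs over $1,2,4,\dots$. Hence \eqref{U} gives
\[
\|\Xi(H)\|_4\le C_m\sum_t\frac1t\min\Big(1,\frac{t+\tau^{1/10}}{1+\tau}\Big)\le C_m(1+\tau)^{-9/10}.
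\]

We turn to $\Omega$. By \eqref{sbounds}, the terms with $i\le\tau$ contribute at most
\[
\sum_{i\le\tau}\|(1+s_i)^{-1}\|_4\,\|\Xi(E_i)\|_4\le C(1+\tau)^{-9/10}\log(2+\tau)
\]
to $\|\Omega\|_2$. The terms with $j\le\tau$ are treated by exchanging $Z$ and $Z'$. By \eqref{projections}, the array $|\langle E_i,E_j'\rangle|$ has bounded row and column sums. So the remaining terms add up to at most $C\sum_{i>\tau}\big((1+s_i)^{-2}+(1+s_i')^{-2}\big)$. By \eqref{sbounds}, this has $L^2$ norm at most $C/(1+\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mixing}]
By \eqref{mehler} and the Cauchy--Schwarz inequality, we may assume that $\chi=\psi$ and $\tau\ge1$. We must bound $\mathcal C(t_0)$, where $\mathcal C(t)=\cov[\psi,P_t\psi]$ and $e^{-t_0}=|\rho|$.

For $t>0$, the function $P_t\psi$ is smooth and invariant. It is therefore constant along the circle $\theta\mapsto Z+(e^{\iu\theta}-1)N^{-1/2}s_iE_i$. Differentiating twice at $\theta=0$ gives
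\[
\nabla P_t\psi\cdot E_i=N^{-1/2}s_i\,\nabla^2P_t\psi\,[\iu E_i,\iu E_i].
\]
Since $\nabla\psi=\sqrt N\sum_i(\partial\psi/\partial s_i)E_i$, it follows that
\[
\nabla\psi\cdot\nabla P_t\psi=\mathsf w\cdot\nabla^2P_t\psi,\qquad \mathsf w(Z)=\sum_is_i\frac{\partial\psi}{\partial s_i}\,(\iu E_i)\otimes(\iu E_i),
\]
with real tensor products. By \eqref{ou}, $\nabla^2P_t\psi=e^{-t}P_{t/2}\nabla^2P_{t/2}\psi$. Using \eqref{ou} again and the symmetry of $P_{t/2}$, we obtain
\[
|\mathcal C'(t)|\le e^{-t}\,\|P_{t/2}\mathsf w\|_2\,\|\nabla^2P_{t/2}\psi\|_2 .
\]
The chaos expansion bounds the last factor by $C\sigma\sup_jje^{-jt/2}\le C\sigma/t$. For a pair with correlation $e^{-t}$, the hypothesis \eqref{localized} and Lemma~\ref{l:overlap} give
\[
\|P_{t/2}\mathsf w\|_2^2=\E[\mathsf w(Z)\cdot\mathsf w(Z')]\le B^2\,\E\,\Omega^2\le CB^2\big(N\min(t,1)\big)^{-7/4}.
\]
Since $\mathcal C(\infty)=0$ and $\tau\le2N\min(t_0,1)$, we conclude that
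\[
\mathcal C(t_0)\le CB\sigma\int_{t_0}^\infty\frac{e^{-t}}t\big(N\min(t,1)\big)^{-7/8}dt\le CB\sigma\,\tau^{-7/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:corner}]
We have $\Theta_L\le(1+s_1^{-1})^4\sum_{i>L}(1+s_i)^{-2}$, so the tightness claim follows from Lemma~\ref{l:edge}. Expansion in principal minors gives
\[
p(\zeta;Y)-p(\zeta;Y^{[L]})=\sum_{I\not\subset\{1,\dots,L\}}\zeta^{|I|}\Det_I(Y)\prod_{i\in I}s_i^{-1}.
\]
The minors are orthogonal under both laws of $Y$, because diagonal unitary matrices act on them by distinct characters. Let $|I|=k$. In the Gaussian case, $\E|\Det_IY|^2=\mu_k$, by \eqref{fk3} in $V_k$ with $M=0$ and $x=1$. In the other case, \eqref{fk1} shows that this moment is
\[
m_k=\mu_k\prod_{j=0}^{k-1}\frac\nu{\nu-j\beta/2}\ge\mu_k .
\]
Under the Gaussian law, homogeneous holomorphic polynomials of different degrees have orthogonal gradients, and taking the gradient multiplies the second moment by the degree. So both conditional expectations in the lemma are at most
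\[
\sum_{k=1}^Nkm_k|\zeta|^{2k}\sum_{\substack{|I|=k\\I\not\subset\{1,\dots,L\}}}\prod_{i\in I}s_i^{-2}\le\Theta_L\Lambda(\zeta),\qquad \Lambda(\zeta)=\sum_{k=1}^Nkm_k|\zeta|^{2k}(\mathcal E_{k-1}+\mathcal E_{k-2}),
\]
with $\mathcal E_{-1}=0$. Here we removed from $I$ its largest element, and then the element $1$ if it remained.

Since $(\nu-j\beta/2)/\nu\ge(N-1-j)/N$, the bound \eqref{sbounds} gives $m_k\E[\mathcal E_k]\le1/k!$. Since $\nu-j\beta/2\ge1$ for $j<N$, we also have $m_k\le4k^2m_{k-1}$. Hence
\[
\E\Lambda(\zeta)\le C\sum_{k\ge1}\frac{k^7|\zeta|^{2k}}{k!}\le C|\zeta|^2(1+|\zeta|)^{12}e^{|\zeta|^2}.\qedhere
\]
\end{proof}

\end{document}
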